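\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\defeq}{\triangleq}
\newcommand{\fopt}{f^{(\mathrm{opt})}}
\newcommand{\pol}{{\mathrm{P}}}
\newcommand{\gen}{{\mathrm{G}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Convergence Time of Time-Average Stochastic Optimization from a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Supittayapornpong and Neely on \emph{time-average stochastic optimization} with non-convex decision sets. The theorem states that the drift-plus-penalty algorithm, averaged after its transient phase, is within $O(\epsilon)$ of optimality in $O(1/\epsilon)$ slots when the dual function is locally polyhedral, and in $O(1/\epsilon^{1.5})$ slots when it is locally non-polyhedral. Both cases are shown to follow from one inequality: the hyperbolic cosine of a scaled distance between the virtual queues and the Lagrange multiplier contracts in expectation, at every state. No concentration theorem or tail estimate is used. The resulting constants are no larger than the original ones, and they are smaller by a logarithmic factor in the second case.
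\end{abstract}

\section{Introduction}
A network controller often has to pick from a random and discrete set of actions, although its performance is judged by a convex function of the average action. Packet switching and scheduling over fading channels are examples. The drift-plus-penalty algorithm \cite{Neely:SNO} solves such problems without knowing the distribution of the randomness.

The model is that of \cite{SN}. States $\omega(0),\omega(1),\dotsc$ are independent and identically distributed (i.i.d.) on a finite or countable set $\Omega$, with probabilities $\pi_\omega$. After seeing $\omega(t)$, the controller selects $x(t)\in\set{X}_{\omega(t)}$. The sets $\set{X}_\omega$ are nonempty compact subsets of a compact set $\set{C}\subset\R^I$, and they need not be convex. With $m(T)\defeq\frac1T\sum_{t=0}^{T-1}\E[x(t)]$ and convex functions $f,g_1,\dotsc,g_J$, the problem is
\begin{align}
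\text{Minimize}\quad & \limsup_{T\to\infty} f(m(T)) \label{eq:problem}\\
\text{Subject to}\quad & \limsup_{T\to\infty} g_j(m(T))\le 0 && 1\le j\le J\notag\\
& x(t)\in\set{X}_{\omega(t)} && t\ge 0.\notag
\end{align}
It is assumed feasible, and $\fopt$ denotes its optimal cost.

In general, the algorithm reaches accuracy $O(\epsilon)$ within $O(1/\epsilon^2)$ slots \cite{Neely:Conv}. Huang and Neely \cite{HN} showed that its queues are attracted to a scaled Lagrange multiplier. Building on this, Supittayapornpong and Neely \cite[Theorems 4 and 5]{SN} obtained convergence times $O(1/\epsilon)$ and $O(1/\epsilon^{1.5})$ for averages started in the \emph{steady state}, under two growth assumptions on the dual function.

Their proof first bounds the increments of the distance to the multiplier. For each growth regime, it then finds a ball outside of which this distance has negative drift. A concentration theorem from \cite{Neely:Energy}, of the type introduced by Hajek \cite{Hajek}, gives an exponential moment, and a Chernoff bound is integrated to obtain a second moment. The later analysis of stochastic subgradient methods in \cite{SN:Staggered} takes the same steps, and the one in \cite{LWY} also rests on Hajek's argument.

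This paper replaces all of these steps by the inequality
\begin{equation}
\E_t\!\left[\cosh\frac{K(t+1)}{R}\right]-2\le\rho\left(\cosh\frac{K(t)}{R}-2\right),\label{eq:contraction}
\end{equation}
where $K(t)$ is the distance, $R$ is a scale, $0<\rho<1$, and $\E_t$ is expectation given the history before slot $t$. The inequality is proven directly from the queue update. It holds at every state, so there is no ball to treat separately. The two growth assumptions only change the value of $R$.

The hyperbolic cosine of a norm is a known potential: Pinelis \cite[Theorem 3.2]{Pinelis} uses it for vector martingales. The chord bound applied to it below is Hoeffding's convexity argument \cite{Hoeffding}. Reading a deterministic transient time from a geometric recursion is done in \cite{SN:Staggered}. Lemmas \ref{lem:basic} and \ref{lem:hit} and Theorem \ref{thm:slots} are condensed forms of standard computations that appear in \cite{Neely:SNO,SN}. The contribution here is Theorem \ref{thm:conc}, which matches the potential to the growth of the dual function. Every result that is used is proven below.

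Section \ref{sec:alg} recalls the algorithm, and Section \ref{sec:behavior} contains the main argument. Sections \ref{sec:poly} and \ref{sec:nonpoly} apply it to the two growth assumptions. The Appendix checks that the results imply those of \cite{SN} with their original constants.

\section{Time-Average Problem and Algorithm}
\label{sec:alg}
Fix a compact convex set $\set{Y}\subset\R^I$ that contains $\sum_\omega\pi_\omega\conv\set{X}_\omega$. Under any policy, $\E[x(t)]$ lies in $\set{Y}$. All norms are Euclidean.

\begin{assumption}
\label{ass:lip}
The functions $f$ and $g_j$ are convex on $\set{Y}$, and for all $x\in\set{Y}\cup\conv\set{C}$ and $y\in\set{Y}$,
\begin{align*}
|f(x)-f(y)|&\le M_f\norm{x-y},\\
|g_j(x)-g_j(y)|&\le M_{gj}\norm{x-y}.
\end{align*}
\end{assumption}

This is the Lipschitz condition in the form used by the proofs in \cite{SN}. The Appendix comments on the range of $x$.

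Let $g\defeq(g_1,\dotsc,g_J)$, $\Pi\defeq\R_+^J\times\R^I$, and
\begin{equation*}
h(x,y)\defeq(g(y),x-y),\quad C\defeq\sup_{x\in\set{C},\,y\in\set{Y}}\frac{\norm{h(x,y)}^2}{2}.
\end{equation*}
The drift-plus-penalty algorithm has a parameter $V>0$ and \emph{virtual queues} $Q(t)=(W(t),Z(t))$, started at a fixed $Q(0)\in\Pi$. In slot $t$ it chooses $(x(t),y(t))\in\set{X}_{\omega(t)}\times\set{Y}$ to minimize
\begin{equation}
Vf(y)+Q(t)^\top h(x,y).\label{eq:choice}
\end{equation}
Ties are broken by any measurable rule that does not use future states. The queues are then updated by
\begin{align}
W(t+1)&=[W(t)+g(y(t))]_+,\label{eq:W}\\
Z(t+1)&=Z(t)+x(t)-y(t).\label{eq:Z}
\end{align}
Write $h(t)\defeq h(x(t),y(t))$. Then $\norm{h(t)}\le\sqrt{2C}$, and $Q(t+1)$ is the projection of $Q(t)+h(t)$ onto $\Pi$. In particular, each $Q(t)$ is a bounded random vector.

\section{Behavior of the Virtual Queues}
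\label{sec:behavior}

\subsection{Dual function}
For $\lambda\in\Pi$, define
\begin{equation}
d(\lambda)\defeq\sum_{\omega\in\Omega}\pi_\omega\min_{x\in\set{X}_\omega,\,y\in\set{Y}}\left[f(y)+\lambda^\top h(x,y)\right].\label{eq:dual}
\end{equation}
The bracket is affine in $x$, so $\set{X}_\omega$ may be replaced by its convex hull, as in \cite{SN}. The bracket is $\sqrt{2C}$-Lipschitz in $\lambda$, and therefore so is $d$.

\begin{assumption}
\label{ass:unique}
The function $d$ has a unique maximizer $\lambda^*$ on $\Pi$.
\end{assumption}

Assumptions \ref{ass:lip} and \ref{ass:unique} are in force from now on. The latter implies $C>0$. Define the displacement, distance, and dual gap
\begin{gather*}
u(t)\defeq Q(t)-V\lambda^*,\qquad K(t)\defeq\norm{u(t)},\\
\Gamma(t)\defeq V\left[d(\lambda^*)-d(Q(t)/V)\right].
\end{gather*}

\begin{lemma}
\label{lem:basic}
In every slot $t$,
\begin{gather}
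K(t+1)^2\le K(t)^2+2u(t)^\top h(t)+2C,\label{eq:square}\\
\E_t[u(t)^\top h(t)]\le-\Gamma(t),\label{eq:inward}\\
\E_t[Vf(y(t))+Q(t)^\top h(t)]\le V\fopt.\label{eq:penalty}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Projection onto $\Pi$ does not increase the distance to $V\lambda^*\in\Pi$. Hence $K(t+1)\le\norm{u(t)+h(t)}$, which gives \eqref{eq:square}.

Since $\omega(t)$ is independent of the past,
\begin{equation*}
\E_t[f(y(t))+\lambda^\top h(t)]\ge d(\lambda)\quad\text{for all }\lambda\in\Pi,
\end{equation*}
with equality at $\lambda=Q(t)/V$ by \eqref{eq:choice}. Subtracting the inequality at $\lambda^*$ from this equality gives \eqref{eq:inward}.

The same equality reduces \eqref{eq:penalty} to weak duality, $d\le\fopt$. To see the latter, take any feasible policy, with decisions $x'(t)$ and mean $m(T)\in\set{Y}$. Insert $(x'(t),m(T))$ in \eqref{eq:dual} and average over $t<T$. This yields $d(w,z)\le f(m(T))+w^\top g(m(T))$. Since $w\ge0$, letting $T\to\infty$ bounds $d(w,z)$ by the cost of the policy.
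\end{IEEEproof}

\subsection{Averages over $T$ slots}
Let $\bar x(t_0,T)\defeq\frac1T\sum_{t=t_0}^{t_0+T-1}x(t)$. The error of this average is controlled by the distance $K$ at the two ends of the window.

\begin{theorem}
\label{thm:slots}
Fix integers $t_0\ge0$ and $T\ge1$, and let $U\ge0$. If $\E[K(t)^2]\le U^2$ for $t\in\{t_0,t_0+T\}$, then
\begin{multline}
\E[f(\bar x(t_0,T))]-\fopt\\
\le\frac{2M_fU}{T}+\frac{U^2+4VU\norm{\lambda^*}}{2TV}+\frac CV,\label{eq:obj}
\end{multline}
and for every $j$,
\begin{equation}
\E[g_j(\bar x(t_0,T))]\le\frac{2(1+M_{gj})U}{T}.\label{eq:con}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $t_1=t_0+T$ and $\Delta=Q(t_1)-Q(t_0)$, so that $\E\norm{\Delta}\le\E[K(t_0)+K(t_1)]\le2U$. Let $\bar x$ and $\bar y$ be the averages of $x(t)$ and $y(t)$ over the window. Summing \eqref{eq:W} and \eqref{eq:Z} and using the convexity of $g_j$ gives
\begin{equation}
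g_j(\bar y)\le\norm{\Delta}/T,\qquad\norm{\bar x-\bar y}\le\norm{\Delta}/T.\label{eq:xy}
\end{equation}
Assumption \ref{ass:lip} now proves \eqref{eq:con}.

Next, combine $\norm{Q(t+1)}^2\le\norm{Q(t)}^2+2Q(t)^\top h(t)+2C$ with \eqref{eq:penalty} and sum over the window. By the convexity of $f$,
\begin{equation*}
\E[f(\bar y)]-\fopt\le\frac CV+\frac{\E[\norm{Q(t_0)}^2-\norm{Q(t_1)}^2]}{2TV}.
\end{equation*}
The difference of squares equals $K(t_0)^2-K(t_1)^2-2V\Delta^\top\lambda^*$, whose mean is at most $U^2+4VU\norm{\lambda^*}$. By \eqref{eq:xy}, replacing $\bar y$ with $\bar x$ adds at most $2M_fU/T$. This proves \eqref{eq:obj}.
\end{IEEEproof}

\subsection{Contraction bound}
It remains to bound $\E[K(t)^2]$. The next theorem asks that the gap grow at least quadratically near the multiplier and at least linearly far from it.

\begin{theorem}
\label{thm:conc}
Let $R\ge\sqrt{2C}$, and suppose that in every slot
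\begin{equation}
\Gamma(t)\ge C\min\left\{\frac{2K(t)}{R},\frac{K(t)^2}{R^2}\right\}.\label{eq:growth}
\end{equation}
Then
\begin{align}
\E[K(t)^2]&\le\max\{2R,K(0)\}^2 &&\text{for } t\ge0,\label{eq:stay}\\
\E[K(t)^2]&\le(2R)^2 &&\text{for } t\ge RK(0)/C.\label{eq:arrive}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $a=K(t)/R$ and $s=\sqrt{2C}/R\le1$. By the Cauchy--Schwarz inequality, $u(t)^\top h(t)=\theta R^2as$ for some $\theta\in[-1,1]$. Take $\theta=0$ if $a=0$. Then \eqref{eq:square} reads
\begin{equation*}
\frac{K(t+1)^2}{R^2}\le\frac{1+\theta}{2}(a+s)^2+\frac{1-\theta}{2}(a-s)^2.
\end{equation*}
The function $\phi(v)=\cosh\sqrt v=\sum_{n\ge0}v^n/(2n)!$ is increasing and convex on $[0,\infty)$. Applying it gives
\begin{align}
\cosh\frac{K(t+1)}{R}&\le\tfrac{1+\theta}{2}\cosh(a+s)+\tfrac{1-\theta}{2}\cosh(a-s)\notag\\
&=\cosh a\cosh s+\theta\sinh a\sinh s.\label{eq:chord}
\end{align}
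From \eqref{eq:inward}, \eqref{eq:growth}, and $\tanh v\le\min\{1,v\}$ for $v\ge0$,
\begin{equation*}
\E_t[\theta]\le-s\min\{1,a/2\}\le-2\tanh(s/2)\tanh(a/2).
\end{equation*}
Insert this in \eqref{eq:chord} and use $\sinh v\tanh(v/2)=\cosh v-1$:
\begin{align*}
&\E_t[\cosh(K(t+1)/R)]\\
&\qquad\le\cosh a\cosh s-2(\cosh a-1)(\cosh s-1)\\
&\qquad=2+(2-\cosh s)(\cosh a-2).
\end{align*}
This is \eqref{eq:contraction} with $\rho=2-\cosh s$. Since $s\le1$, we have $0<\rho\le1-s^2/2\le e^{-C/R^2}$.

Jensen's inequality for $\phi$ and iteration of \eqref{eq:contraction} give
\begin{align*}
\cosh\frac{\sqrt{\E[K(t)^2]}}{R}&\le\E\left[\cosh\frac{K(t)}{R}\right]\\
&\le2(1-\rho^t)+\rho^t\cosh\frac{K(0)}{R}.
\end{align*}
The last expression never exceeds $\max\{2,\cosh(K(0)/R)\}$. It is at most $3$ when $t\ge RK(0)/C$, since then $\rho^t\le e^{-K(0)/R}$. As $\cosh2>3$, both claims follow.
\end{IEEEproof}

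Theorem \ref{thm:slots} and \eqref{eq:arrive} give the convergence times as soon as $R$ is chosen.

\subsection{Entering the steady state}
\label{sec:enter}
In \cite{SN}, the steady state begins at a random time of the form
\begin{equation*}
\tau(B)\defeq\inf\{t\ge0:K(t)<B\}.
\end{equation*}
A bound ``for $t_0\ge\tau(B)$'' is understood conditionally on the history before slot $\tau(B)$, with $t_0$ determined by that history. This covers a fixed $t_0$ on the event $\{\tau(B)\le t_0\}$. It also covers choices such as $t_0=\tau(B)+k$, for which the conditioning can be averaged out.

Because the states are i.i.d., the process from $\tau(B)$ onward is a new run of the algorithm with initial distance less than $B$. Under the hypotheses of Theorem \ref{thm:conc}, apply \eqref{eq:stay} and Theorem \ref{thm:slots} to that run. It follows that \eqref{eq:obj} and \eqref{eq:con} hold with
\begin{equation}
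U=\max\{2R,B\}\quad\text{for all }t_0\ge\tau(B).\label{eq:restart}
\end{equation}
The following lemma is needed only to bound $\tau(B)$ itself.

\begin{lemma}
\label{lem:hit}
Let $B,\beta>0$. If $\Gamma(t)\ge\beta K(t)+C$ whenever $K(t)\ge B$, then $\E[\tau(B)]\le K(0)/\beta$.
\end{lemma}
\begin{IEEEproof}
Write $\tau=\tau(B)$. On $\{t<\tau\}$, \eqref{eq:square} and \eqref{eq:inward} give
\begin{equation*}
\E_t[K(t+1)]\le\frac{K(t)^2+\E_t[K(t+1)^2]}{2K(t)}\le K(t)-\beta.
\end{equation*}
Summing over $t<\min\{\tau,n\}$ and using $K\ge0$ yields $\beta\,\E[\min\{\tau,n\}]\le K(0)$. Let $n\to\infty$.
\end{IEEEproof}

\section{The Locally-Polyhedral Case}
\label{sec:poly}
The first growth assumption of \cite{SN} says that $d$ has a sharp maximum.

\begin{assumption}
\label{ass:poly}
For some $L_\pol>0$ and all $\lambda\in\Pi$,
\begin{equation*}
d(\lambda^*)-d(\lambda)\ge L_\pol\norm{\lambda-\lambda^*}.
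\end{equation*}
\end{assumption}

Thus $\Gamma(t)\ge L_\pol K(t)$. The Lipschitz bound on $d$ forces $L_\pol\le\sqrt{2C}$, so the radius used in \cite{SN} is
\begin{equation*}
B_\pol\defeq\max\left\{\frac{L_\pol}{2},\frac{2C}{L_\pol}\right\}=\frac{2C}{L_\pol}\ge\sqrt{2C}.
\end{equation*}

\subsection{Transient time}
\begin{lemma}
\label{lem:polytime}
Under Assumption \ref{ass:poly}, the time $T_\pol\defeq\tau(B_\pol)$ satisfies $\E[T_\pol]\le2K(0)/L_\pol$.
\end{lemma}
\begin{IEEEproof}
If $K(t)\ge B_\pol$, then $L_\pol K(t)/2\ge C$. Hence Lemma \ref{lem:hit} applies with $\beta=L_\pol/2$.
\end{IEEEproof}

\subsection{Steady state convergence}
\begin{theorem}
\label{thm:poly}
Under Assumption \ref{ass:poly}, bounds \eqref{eq:obj} and \eqref{eq:con} hold with $U=4C/L_\pol$ for all $T\ge1$ and all $t_0\ge T_\pol$. They also hold, without conditioning, for every fixed $t_0\ge2K(0)/L_\pol$.
\end{theorem}
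\begin{IEEEproof}
Take $R=B_\pol$. Then $\Gamma(t)\ge2CK(t)/R$, so \eqref{eq:growth} holds. The first claim is \eqref{eq:restart}. The second follows from \eqref{eq:arrive} and Theorem \ref{thm:slots}.
\end{IEEEproof}

Since $K(0)\le\norm{Q(0)}+V\norm{\lambda^*}$, the transient time is $O(V)$. After it, the cost exceeds $\fopt$ by $O(1/T+1/V)$, and each constraint is met to within $O(1/T)$. With $V=1/\epsilon$, accuracy $O(\epsilon)$ therefore takes $O(1/\epsilon)$ slots, transient included.

\section{The Locally-Non-Polyhedral Case}
\label{sec:nonpoly}
The second growth assumption of \cite{SN} allows a rounded maximum.

\begin{assumption}
\label{ass:nonpoly}
For some $S,L_\gen,L'_\gen>0$ and all $\lambda\in\Pi$,
\begin{equation*}
d(\lambda^*)-d(\lambda)\ge
\begin{cases}
L_\gen\norm{\lambda-\lambda^*}^2&\text{if }\norm{\lambda-\lambda^*}\le S,\\
L'_\gen\norm{\lambda-\lambda^*}&\text{if }\norm{\lambda-\lambda^*}>S.
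\end{cases}
\end{equation*}
\end{assumption}

In terms of the queues,
\begin{equation}
\Gamma(t)\ge
\begin{cases}
L_\gen K(t)^2/V&\text{if }K(t)\le SV,\\
L'_\gen K(t)&\text{if }K(t)>SV.
\end{cases}\label{eq:gengap}
\end{equation}
As before, $L'_\gen\le\sqrt{2C}$. The radii used in \cite{SN} are then $B'_\gen\defeq2C/L'_\gen\ge\sqrt{2C}$ and
\begin{equation*}
B_\gen\defeq\max\left\{\frac1{\sqrt V},\ \sqrt V\,\frac{1+\sqrt{1+4L_\gen C}}{2L_\gen}\right\}.
\end{equation*}

\subsection{Transient time}
\begin{lemma}
\label{lem:gentime}
Under Assumption \ref{ass:nonpoly}, if $SV\ge B'_\gen$, the time $T_\gen\defeq\tau(B_\gen)$ satisfies $\E[T_\gen]\le\max\{\sqrt V,2/L'_\gen\}K(0)$.
\end{lemma}
\begin{IEEEproof}
The second entry of $B_\gen$ is the positive root of $L_\gen k^2/V=k/\sqrt V+C$. So \eqref{eq:gengap} gives $\Gamma(t)\ge K(t)/\sqrt V+C$ when $B_\gen\le K(t)\le SV$. When $K(t)>SV\ge B'_\gen$, it gives $\Gamma(t)\ge L'_\gen K(t)/2+C$. Apply Lemma \ref{lem:hit} with $\beta=\min\{1/\sqrt V,L'_\gen/2\}$.
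\end{IEEEproof}

\subsection{Steady state convergence}
Define $R_\gen\defeq\max\{B'_\gen,\sqrt{CV/L_\gen}\}$.

\begin{theorem}
\label{thm:nonpoly}
Under Assumption \ref{ass:nonpoly}, if $SV\ge B'_\gen$, bounds \eqref{eq:obj} and \eqref{eq:con} hold with $U=\max\{2R_\gen,B_\gen\}$ for all $T\ge1$ and all $t_0\ge T_\gen$. For any $V>0$, they also hold without conditioning, with $U=2R_\gen$, for every fixed $t_0\ge R_\gen K(0)/C$.
\end{theorem}
\begin{IEEEproof}
Take $R=R_\gen$. Then $L_\gen/V\ge C/R^2$ and $L'_\gen\ge2C/R$, so \eqref{eq:gengap} implies \eqref{eq:growth}. The first claim is \eqref{eq:restart}. The second follows from \eqref{eq:arrive} and Theorem \ref{thm:slots}.
\end{IEEEproof}

Here $U=O(\sqrt V)$, and the transient time is $O(V^{1.5})$. After it, the cost exceeds $\fopt$ by $O(\sqrt V/T+1/V)$, and each constraint is met to within $O(\sqrt V/T)$. With $V=1/\epsilon$, accuracy $O(\epsilon)$ takes $O(1/\epsilon^{1.5})$ slots, transient included.

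\section{Conclusion}
The $O(1/\epsilon)$ and $O(1/\epsilon^{1.5})$ convergence times of the drift-plus-penalty algorithm both come from the contraction \eqref{eq:contraction}. The growth of the dual function sets a scale $R$, of order $1$ in one case and $\sqrt V$ in the other. After $O(RV)$ slots, the root mean square distance from the queues to $V\lambda^*$ stays at most $2R$. Averaging over $RV$ further slots then gives error $O(1/V)$.

\section*{Appendix}
This appendix compares the statements above with those of \cite{SN}. None of the proofs above depends on it.

\emph{Constants.} Lemmas \ref{lem:polytime} and \ref{lem:gentime} give the bounds of \cite[Lemmas 6 and 10]{SN}. The bounds of \cite[Theorems 4 and 5]{SN} are \eqref{eq:obj} and \eqref{eq:con} with $U$ and $U^2$ replaced by
\begin{equation*}
\tilde U=\frac{\log(D+e^{rB})}{r},\qquad\tilde U'=\frac{2(D+e^{rB})}{r^2},
\end{equation*}
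where $\delta=\sqrt{2C}$ and
\begin{equation*}
r=\frac{\beta}{\delta^2+\delta\beta/3},\qquad D=e^{rB}\,\frac{e^{r\delta}-1+r\beta/2}{r\beta/2}.
\end{equation*}
In the first case, $(B,\beta)=(B_\pol,L_\pol/2)$. In the second, $(B,\beta)=(B_\gen,1/\sqrt V)$, and the hypotheses of \cite{SN} include $SV\ge B'_\gen$ and $\sqrt V\ge2/L'_\gen$. In both cases $\beta\le\delta/2$. Since $D\ge(2\delta/\beta)e^{rB}$ and $1/r\ge2C/\beta$,
\begin{equation}
\tilde U\ge B+\frac{2C}{\beta}\log\frac{2\delta}{\beta}\ge B+\frac{2C}{\beta}.\label{eq:compare}
\end{equation}
In the first case, $2C/\beta=U$. In the second, $2C/\beta\ge2B'_\gen$ and
\begin{equation*}
B+2C/\beta\ge\sqrt V/L_\gen+2C\sqrt V\ge2\sqrt{CV/L_\gen}.
\end{equation*}
Hence $\tilde U\ge U$ in both cases, and $\tilde U'=2e^{r\tilde U}/r^2\ge\tilde U^2\ge U^2$. Theorems \ref{thm:poly} and \ref{thm:nonpoly} thus imply the original bounds.

In the second case, \eqref{eq:compare} shows that $\tilde U$ has order at least $\sqrt V\log V$, although \cite[Lemma 11]{SN} lists it as $O(\sqrt V)$. Theorem \ref{thm:nonpoly} has no such logarithm and confirms the announced time $O(1/\epsilon^{1.5})$.

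\emph{Hypotheses.} The Slater condition of \cite{SN} is not needed once $\lambda^*$ is given. The Lipschitz condition is stated in \cite{SN} on $\set{Y}$, but it is applied there at $\bar x(t_0,T)\in\conv\set{C}$. Assumption \ref{ass:lip} records this use, and it coincides with the stated condition when $\set{C}\subset\set{Y}$.

Some condition outside $\set{Y}$ is necessary if $\bar x(t_0,T)$ leaves $\set{Y}$ with positive probability. Indeed, adding a large multiple of $\operatorname{dist}(\cdot,\set{Y})$ to $f$ then makes the left side of \eqref{eq:obj} arbitrarily large, while the algorithm and the right side do not change. If Lipschitz continuity is known only on $\set{Y}$, the same bounds hold for $f(\E[\bar x])$ and $g_j(\E[\bar x])$, which are the kind of quantities appearing in \eqref{eq:problem}. To see this, in the proof of Theorem \ref{thm:slots} apply the Lipschitz inequalities to the points $\E[\bar x],\E[\bar y]\in\set{Y}$, and then apply Jensen's inequality to $\bar y$.

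\end{document}
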